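# A Mean Small-Gain Theorem for Safety Verification under High-Relative-Degree Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the small-gain condition for the safety of two interconnected systems with high-relative-degree constraints need only hold on average over time. Each subsystem has an input-to-state safety barrier function with a time-varying coupling. We assume that a nonlinear scaling makes the barrier inequalities linear, with constant rates and two time-varying gains. Let $n\ge4$ be the sum of the relative degrees. If the product of the $L^p$ time means of the gains is less than one and $p\ge n+2$, then the interconnection is input-to-state safe and has a compositional barrier function. For equal rates, $p\ge 2n/\pi^2+2$ suffices, while no $p\in[1,2n/\pi^2)$ does. The hypotheses of the time-invariant nonlinear small-gain theorem of Lyu, Xu and Hong are shown to imply ours. The result is illustrated on two pendulums joined by a spring of variable stiffness.

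## I. Introduction

Safety requirements on mechanical systems usually concern positions, while controls and disturbances act on accelerations. Barrier functions [1] have therefore been extended to constraints of high relative degree [2], [3]. Input-to-state safety (ISSf) [4] measures how far an external input can push the state across such a constraint.

Small-gain theorems deduce a property of an interconnection from properties of its parts. They are well developed for input-to-state stability (ISS) [5], [6]. For ISSf, Lyu, Xu and Hong treated relative degree one in [7], and two subsystems of a common high relative degree in [8]. Wang, Liu and Jiang [9] recently treated finite networks, with a cyclic condition on the negative half-line only. These safety results use time-invariant gains. A coupling that varies in time must be replaced by its peak value, however rarely that value occurs.

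Several stability methods take time variation into account. Averaging [10] applies when the variation is fast. Dwell-time conditions can be used to modify the subsystem certificates before a small-gain test is applied [11]. Lyapunov functions with indefinite derivatives [12] give integral criteria once such a function has been found. Simply averaging the gains is unreliable: for periodic positive systems, geometric means of the couplings bound the growth rate from below [13], and arithmetic means can err in either direction [14].

This paper addresses two questions:

- can the small-gain condition of [8] be replaced by the same condition on time means of the gains?
- which means are admissible for given relative degrees?

The answers concern two subsystems whose relative degrees have sum $n\ge4$, and whose barrier inequalities become linear after scaling (Definition 3).

- We prove a small-gain theorem with $L^p$ means. It holds for $p\ge n+2$ with arbitrary rates, and for $p\ge2n/\pi^2+2$ with equal rates. The gains may be unbounded and may vary at any speed. The proof constructs a compositional barrier function, a task described as difficult in [8, Remark 9].
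- We show that every system satisfying the hypotheses of [8, Theorem 2] satisfies ours.
- We show that the theorem fails for $1\le p<2n/\pi^2$. This determines the critical exponent up to an additive constant $2$ for equal rates, and up to a constant factor in general. For equal rates, we also give a condition that covers smaller exponents.

Section II introduces the gains, Section III states the main results, Section IV gives an example, and Section V concludes. The main proofs are in the appendices.

**Notations.** The classes $K$, $K_\infty$ and $KL$ are the usual ones. An extended class $K$ function is a continuous, strictly increasing function on $\mathbb R$ that vanishes at zero. It is of extended class $K_\infty$ if it is onto $\mathbb R$. We write $\|u\|$ for the essential supremum of $|u|$, $|x|_{\mathcal S}$ for the distance from $x$ to $\mathcal S$, and $\mathbf 1_L$ for the indicator function of $L$.

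## II. Input-to-State Safety with Time-Varying Couplings

### A. Input-to-State Safety

Consider the interconnection
$$\dot x_i=f_i(t,x_1,x_2,u_i),\qquad i=1,2,\tag{1}$$
with state $x=(x_1,x_2)$ and essentially bounded input $u=(u_1,u_2)$. A solution is locally absolutely continuous, starts at some $t_0\ge0$, and is considered on its interval of existence.

The constraint $h_i(x_i)\ge0$ has relative degree $r_i$. Given extended class $K$ functions $\alpha_{i,k}$, put
$$\eta_{i,0}=h_i,\qquad \eta_{i,k}=\dot\eta_{i,k-1}+\alpha_{i,k}(\eta_{i,k-1}),\quad 1\le k\le r_i.\tag{2}$$
We assume that $\eta_{i,0},\dots,\eta_{i,r_i-1}$ are $C^1$ functions of $x_i$ alone, and that the set
$$\mathcal S=\{x:\eta_{i,k}(x_i)\ge0\text{ for }i=1,2,\ 0\le k<r_i\}$$
is nonempty.

**Definition 1 (ISSf).** System (1) is ISSf if there is $\gamma\in K_\infty$ such that every solution starting in $\mathcal S$ satisfies $h_i(x_i(t))\ge-\gamma(\|u\|)$, $i=1,2$, as long as it exists.

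**Definition 2 (Set-ISS).** System (1) is ISS with respect to $\mathcal S$ if it is forward complete and there are $\beta\in KL$ and $\gamma\in K$ with $|x(t)|_{\mathcal S}\le\beta(|x(t_0)|_{\mathcal S},t-t_0)+\gamma(\|u\|)$ along all solutions.

### B. ISSf-Barrier Functions and Their Gains

Suppose that $h_1,h_2$ are ISSf-barrier functions (ISSf-BFs), in the sense that
$$\eta_{i,r_i}\ge\phi_i(t,h_{3-i}(x_{3-i}))-\gamma_i(|u_i|),\qquad i=1,2.\tag{3}$$
Here $\gamma_i\in K_\infty$, and $\phi_i(t,\cdot)$ is nondecreasing with $\phi_i(t,0)=0$.

Let $n=r_1+r_2$. List $\eta_{1,0},\dots,\eta_{1,r_1-1},\eta_{2,0},\dots,\eta_{2,r_2-1}$ as $\eta_1,\dots,\eta_n$, and list $\alpha_{1,1},\dots,\alpha_{2,r_2}$ as $\alpha_1,\dots,\alpha_n$. These indices are read modulo $n$. The two chains are linked at the indices in $L=\{r_1,n\}$. Define
$$v_j=\max\{0,-\eta_j\},\qquad V=\max_jv_j,\qquad a_j(s)=-\alpha_j(-s).$$
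For $j\notin L$, put $b_j(t,s)=s$ and $d_j=0$. For the last index $j$ of chain $i$, put $b_j(t,s)=-\phi_i(t,-s)$ and $d_j=\gamma_i(|u_i|)$. Along every solution,
$$\dot v_j\le b_j(t,v_{j+1})+d_j-a_j(v_j)\quad\text{a.e.}\tag{4}$$
Where $v_j>0$, this follows from (2) and (3). Where $v_j=0$, the left side vanishes a.e. and the right side is nonnegative.

**Definition 3 (Gains).** Let $\kappa_1,\kappa_2\ge0$ be measurable functions of time. Put $g_{r_1}=\kappa_1$, $g_n=\kappa_2$, and $g_j=1$ for $j\notin L$. The ISSf-BFs have *gains* $\kappa_1,\kappa_2$ with *rates* $c_1,\dots,c_n>0$ if there are $C^1$ functions $\psi_j\in K_\infty$ and a function $\chi\in K_\infty$ such that
$$\psi_j'(s)\big(b_j(t,s')+d-a_j(s)\big)\le c_j\big(g_j(t)\psi_{j+1}(s')-\psi_j(s)\big)+\chi(d)\tag{5}$$
for all $j$ and all $t,s,s',d\ge0$, where $d=0$ if $j\notin L$.

**Remark 1.** Suppose that $\alpha_{i,k}(s)=c_{i,k}s$ and $\phi_i(t,s)=k_i(t)s$. Scale the violation of $\eta_{i,k}$ by $1/(c_{i,1}\cdots c_{i,k})$. Then (5) holds with rates $c_{i,k}$ and gains
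$$\kappa_i(t)=k_i(t)/(c_{i,1}\cdots c_{i,r_i}).$$
For a nonlinear instance, take $\alpha_{i,k}=\mathrm{Id}$, $\phi_1=k_1(t)s^3$ and $\phi_2=k_2(t)s^{1/3}$. Use $\psi_j(s)=s$ on the first chain and $\psi_j(s)=s^3$ on the second. By convexity, (5) holds with unit rates, $\kappa_1=k_1$ and $\kappa_2=(1+\delta)k_2^3$, for any $\delta>0$.

The next lemma places the nonlinear setting of [8] inside Definition 3.

**Lemma 1.** Let $\phi_i$ be independent of time, and let $\alpha_{i,k}$, $\phi_i$ and $\sigma$ be of extended class $K_\infty$. Put
$$\hat\phi_i=(\mathrm{Id}+\sigma)\circ\alpha_{i,1}^{-1}\circ\cdots\circ(\mathrm{Id}+\sigma)\circ\alpha_{i,r_i}^{-1}\circ(\mathrm{Id}+\sigma)\circ\phi_i .$$
If
$$\hat\phi_1\circ\hat\phi_2(s)>s\qquad\forall s<0,\tag{6}$$
then the ISSf-BFs have gains $\kappa_1=\kappa_2\equiv1/2$ with unit rates.

**Proof.** See Appendix I. $\Box$

## III. Mean Small-Gain Theorem for Safety Verification

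For $p\ge1$, define the $L^p$ time mean of a gain by
$$M_p(\kappa)=\inf_{T>0}\ \sup_{t\ge0}\Big(\frac1T\int_t^{t+T}\kappa(s)^p\,ds\Big)^{1/p}.\tag{7}$$
It is nondecreasing in $p$ and at most $\|\kappa\|$. For periodic $\kappa$, it is the $L^p$ mean over one period.

### A. Comparison Technique

We first state an inequality on the discrete cycle, from which the constant $\pi^2$ arises.

**Lemma 2.** Let $4\le m\le n$ be integers, and let $q=(m^2+2\pi^2)/(m^2+\pi^2)$. For all $\zeta_1,\dots,\zeta_n\ge0$, with $\zeta_{n+1}=\zeta_1$,
$$\sum_{j=1}^n(\zeta_j\zeta_{j+1})^q\le m^{1-q}\Big(\sum_{j=1}^n\zeta_j^2\Big)^q.\tag{8}$$

**Proof.** See Appendix II. $\Box$

The following comparison function works for all values of the gains at once.

**Lemma 3.** Let $n\ge4$, $c_j>0$ and $\tau=\sum_j1/c_j$. Suppose that either

(a) $p\ge n+2$ and $\vartheta=1$; or

(b) the $c_j$ are equal, $p\ge2+2m^2/(\pi^2n)$ and $\vartheta=m/n$, for an integer $4\le m\le n$.

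Then there are $w_0>0$ and a Lipschitz function $W$ on $\mathbb R^n_{\ge0}$, of class $C^1$ away from the origin, with
$$w_0\max_jz_j\le W(z)\le\frac e\vartheta\max_jz_j,\qquad\partial_jW\ge0,\qquad\sum_j\partial_jW\le\frac{2e}\vartheta .\tag{9}$$
Moreover, for all $z\neq0$ and all numbers $g_j\ge0$ with $g_j=1$ for $j\notin L$,
$$\sum_j\partial_jW(z)\,c_j(g_jz_{j+1}-z_j)\le\frac{g_{r_1}^p+g_n^p-2\vartheta}{p\vartheta\tau}\,W(z).\tag{10}$$

**Proof.** See Appendix III. $\Box$

### B. Small-Gain Theorem with Time Means

**Theorem 1.** Consider system (1) with $n=r_1+r_2\ge4$. Suppose that it has ISSf-BFs satisfying (2) and (3), with gains $\kappa_1,\kappa_2$ of finite $L^p$ mean. Put $\Gamma_p=M_p(\kappa_1)M_p(\kappa_2)$, and assume one of the following:

(A) $p\ge n+2$ and $\Gamma_p<1$;

(B) the rates are equal, $p\ge2n/\pi^2+2$ and $\Gamma_p<1$;

(C) the rates are equal, $p\ge2+2m^2/(\pi^2n)$ and $\Gamma_p^{\,p}<(m/n)^2$, for an integer $4\le m\le n$.

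Then the following hold.

(i) There are $\beta\in KL$ and $\gamma\in K_\infty$ such that every solution satisfies, as long as it exists,
$$V(x(t))\le\beta(V(x(t_0)),t-t_0)+\gamma(\|u\|).\tag{11}$$
In particular, system (1) is ISSf.

(ii) There are a function $H(t,x)$, a constant $\varepsilon>0$ and $\underline\alpha,\bar\alpha,\tilde\gamma\in K_\infty$ such that $\underline\alpha(V)\le-H\le\bar\alpha(V)$ and, a.e. along solutions,
$$\dot H\ge-\varepsilon H-\tilde\gamma(|u|).\tag{12}$$
The sets $\mathcal C(t)=\{x:H(t,x)\ge-\tilde\gamma(\|u\|)/\varepsilon\}$ contain $\mathcal S$, and $x(t_0)\in\mathcal C(t_0)$ implies $x(t)\in\mathcal C(t)$ thereafter. For constant gains, $H$ and $\mathcal C$ do not depend on $t$.

(iii) If (1) is forward complete and $V$ is bounded above and below by class $K_\infty$ functions of $|x|_{\mathcal S}$, then (1) is ISS with respect to $\mathcal S$.

**Proof.** See Appendix IV. $\Box$

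**Remark 2 (Comparison with Existing Results).** Theorem 2 of [8] assumes $r_1=r_2\ge2$ and $|\hat\phi_1\circ\hat\phi_2(s)|<|s|$ for all $s\ne0$, which implies (6). By Lemma 1, condition (A) then holds. Thus Theorem 1 recovers the ISSf and set-ISS conclusions of [8], as well as the bound on the violation behind its statement on the interval of existence. The comparison between $V$ and the distance required in (iii) is also used in the proof in [8]. Our invariant set differs from the one there, and we do not claim a smaller ISSf gain. The theorem of [9] allows any number of subsystems and is not contained in Theorem 1, but it does not exploit time variation of the gains.

**Remark 3 (Main Ideas and Their Origins).** The function $W$ raises each scaled violation to its own power. The powers change gradually along each chain and jump back at the two links, where Young's inequality absorbs $\kappa_i^p$. The gradual change is paid for by an entropy inequality on the cycle. This mechanism is borrowed from Gross's proof of hypercontractivity [15]. Lemma 2 is a relative of the sharp logarithmic Sobolev inequality on cycles [16]–[18], and its proof follows the critical-point strategy of [19], [16]. Lemma 1 combines the paths of [6] with a rescaling in the spirit of [20]. The time weight in $H$ plays the role of the clocks in [11].

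### C. Sharpness of the Exponent

Consider the linear interconnection
$$\dot x_{i,k}=-x_{i,k}+x_{i,k+1}\quad(k<r_i),\qquad\dot x_{i,r_i}=-x_{i,r_i}+\kappa_i(t)x_{3-i,1}+u_i,\tag{13}$$
with $h_i=x_{i,1}$ and $\alpha_{i,k}=\mathrm{Id}$. By Remark 1, it has gains $\kappa_1,\kappa_2$ with unit rates.

**Theorem 2.** In each case below, there are positive, continuous, periodic gains with the stated property such that $\inf_th_i(x_i(t))=-\infty$ in (13), for every initial state and every constant input $u_1=u_2<0$.

(i) If $1\le p<2n/\pi^2$, or if $r_1=r_2=2$ and $1\le p<6/5$, one can have $\Gamma_p<1$.

(ii) If $r_1=r_2$ and $p\ge p_0$, one can have $\Gamma_p^{\,p}\le(1+C/p)\,\pi e^2p/(4n)$. Here $p_0\ge4$ and $C$ are absolute constants.

**Proof.** See Appendix V. $\Box$

**Corollary 1.** Fix $r_1,r_2$ with $n\ge4$, and consider all systems whose ISSf-BFs have gains with equal rates.

(i) The infimum $p^*$ of the exponents $p\geq 1$ for which $\Gamma_p<1$ guarantees ISSf satisfies
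$$\frac{2n}{\pi^2}\le p^*\le\frac{2n}{\pi^2}+2.$$
If arbitrary rates are admitted, then $2n/\pi^2\le p^*\le n+2$.

(ii) Let $r_1=r_2$ and $p_0\le p\le2n/\pi^2$. The largest $\Theta$ for which $\Gamma_p^{\,p}<\Theta$ guarantees ISSf satisfies, uniformly in $n$,
$$1-O(1/p)\le\frac{2n}{\pi^2p}\,\Theta\le\frac{e^2}{2\pi}+O(1/p),$$
where $e^2/(2\pi)<1.18$.

**Proof.** Combine Theorems 1 and 2. For (ii), use (C) with $m=\lfloor\pi\sqrt{n(p-2)/2}\rfloor$. Since $n\ge\pi^2p/2$, we have $m\le n$ and $m+1\ge\pi^2(p-2)/2$. Hence $m\ge4$, and rounding changes $m^2$ by a factor $1-O(1/p)$. $\Box$

**Remark 4 (Role of the Relative Degree).** For $r_1=r_2=1$ and equal rates, $W(z)=|z|$ satisfies (10) with $p=\vartheta=1$, so arithmetic means suffice. By Theorem 2(i), arithmetic means fail whenever $r_1,r_2\ge2$.

## IV. Illustrative Example

Take the pendulum-spring-cart system with the parameters of [8, Section IV]. Let the spring have a variable stiffness $k(t)\ge0$, known to both controllers, and add disturbances $u_i$. The equations have the form
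$$\ddot\theta_i=F_i(t,\theta_i,\dot\theta_i)+0.3\,k(t)\theta_{3-i}+0.8\,T_i+u_i,$$
where $T_i$ is the control torque. Let $h_i=\theta_i-\underline\theta_i$, $\alpha_{i,1}(s)=20s$ and $\alpha_{i,2}(s)=10s$. Any decentralized torque with
$$F_i+0.3\,k(t)\underline\theta_{3-i}+0.8\,T_i+30\dot\theta_i+200h_i\ge0$$
gives $\eta_{i,2}\ge0.3\,k(t)h_{3-i}-|u_i|$. By Remark 1, $\kappa_i=k/k_*$ with $k_*=2000/3$.

A time-invariant small-gain test on these barrier inequalities requires $\|k\|<k_*$. Condition (A) requires only $M_6(k)<k_*$. For instance, let $k$ be periodic, equal to $1.5k_*$ during $4\%$ of each period and to $0.9k_*$ otherwise. The loop gain reaches $2.25$, but
$$M_6(\kappa_i)^6=0.96\cdot0.9^6+0.04\cdot1.5^6<0.97 .$$
The closed loop is therefore ISSf for every length of the period, with an ISSf gain that may depend on this length.

If all rates are changed to $\sqrt{200}$, then $k_*$ is unchanged and (B) applies with $p=3$. The stiff phase may then occupy $10\%$ of each period, since $0.9\cdot0.9^3+0.1\cdot1.5^3<1$.

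## V. Conclusions

For two subsystems whose barrier inequalities become linear after scaling, we replaced the small-gain condition for safety by a condition on $L^p$ time means. The required exponent grows linearly with the total relative degree $n$, and for equal rates it lies between $2n/\pi^2$ and $2n/\pi^2+2$. We have not determined the leading constant for unequal rates, nor treated networks with several loops.

## Appendix I: Proof of Lemma 1

*Step 1: levels.* Put $\bar\sigma(s)=-\sigma(-s)$ and $\rho=\mathrm{Id}+\bar\sigma$. Set $l_1=l_{n+1}=\mathrm{Id}$. For $j=n,\dots,2$, define
$$l_j=\rho\circ a_j^{-1}\circ\rho\circ b_j\circ l_{j+1}\quad(j\in L),\qquad l_j=\rho\circ a_j^{-1}\circ l_{j+1}\quad(j\notin L).$$
At $j=1$, the same rule would give $-\hat\phi_1\circ\hat\phi_2(-y)$, which is less than $l_1(y)$ for $y>0$ by (6). Let $\chi_0=\min_{j\in L}\bar\sigma\circ b_j\circ l_{j+1}\in K_\infty$. For $y,y'\ge0$, let
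$$N(y,y')=\max_j\big\{b_j(l_{j+1}(y'))+\mathbf 1_L(j)\chi_0(y')-a_j(l_j(y))\big\}.$$
Then $N$ is continuous and decreasing in $y$, and $N(y,y)<0$ for $y>0$.

With $\chi_0$ fixed, this strict inequality survives changes of the $l_j$ that are smaller than a suitable positive continuous function on $(0,\infty)$. Interpolating linearly on a fine locally finite grid and rounding the corners, we may therefore assume that each $l_j\in K_\infty$ is $C^1$ on $(0,\infty)$ with $l_j'>0$. Put $\omega=\min_jl_j'$, so that $\int_0^y\omega\le l_1(y)$.

*Step 2: margins.* Let $3\delta(y')$ be the distance from $(y',y')$ to the closed set $\{N\ge0\}$, which contains $(0,y')$. Then $\delta$ is continuous and $0<\delta(y')\le y'/3$ for $y'>0$. Moreover, $N(y,y')<0$ whenever $y>0$ and $y\ge y'-2\delta(y')$. Such pairs satisfy $y'\le3y$. By compactness, there is a positive continuous function $\epsilon_1$ on $(0,\infty)$ such that, for all such pairs and all $j$,
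$$\omega(y)N(y,y')/l_j'(y)\le-\epsilon_1(y).\tag{14}$$
Put also $\epsilon_2(y)=1/(2N(0,y)+2l_1(y))$.

*Step 3: scaling.* We construct a continuous increasing $P$ with $P(0)=0$ such that $\Phi(y)=\int_0^y\omega P$ satisfies
$$\Phi(y)\le\epsilon_1(y)P(y),\qquad P(y-2\delta(y))\le\epsilon_2(y)\Phi(y)\qquad(y>0).\tag{15}$$
Take $P(y)=\exp\int_1^y\Lambda$ with $\Lambda>0$. If $k\in\mathbb Z$, $y\in[2^k,2^{k+1}]$ and $\Lambda\ge R$ on $[2^{k-2},2^{k+1})$, then
$$\frac{\Phi(y)}{P(y)}\le l_1(2^{k-1})e^{-R2^{k-1}}+\frac1R\max_{[2^{k-1},2^{k+1}]}\omega,\qquad\frac{\Phi(y)}{P(y-2\delta(y))}\ge e^{R\delta(y)}\int_{y-\delta(y)}^y\omega .$$
So (15) holds on $[2^k,2^{k+1}]$ once $R$ is at least some number $R_k$. Set $\Lambda=\max\{R_k,R_{k+1},R_{k+2},2^{-k}\}$ on $[2^k,2^{k+1})$. The last entry ensures $P(0^+)=0$. The second inequality in (15) shows that $\Phi$ is unbounded.

*Step 4: verification.* Let $\psi_j=\Phi\circ l_j^{-1}$ and $\chi=\Phi\circ\chi_0^{-1}$. With $y=l_j^{-1}(s)$, we have $\psi_j'(s)=P(y)\omega(y)/l_j'(y)\le P(y)$. Hence $\psi_j$ is $C^1$ on $[0,\infty)$ and $\psi_j'(0)=0$.

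Given $s,s',d$ as in (5), put $y'=\max\{l_{j+1}^{-1}(s'),\chi_0^{-1}(d)\}$. Then $b_j(s')+d-a_j(s)\le N(y,y')$ and $\Phi(y')\le\psi_{j+1}(s')+\chi(d)$. It therefore suffices to prove
$$\psi_j'(s)N(y,y')+\Phi(y)\le\Phi(y')/2 .$$
This is clear for $y=0$. If $y>0$ and $y\ge y'-2\delta(y')$, the left side is nonpositive by (14) and (15). Otherwise it is at most $P(y'-2\delta(y'))\,(N(0,y')+l_1(y'))$, which is at most $\Phi(y')/2$ by (15). $\Box$

## Appendix II: Proof of Lemma 2

### A. The Case $n=m$

Let $\zeta$ maximize the left side of (8) subject to $\zeta\ge0$ and $\sum\zeta_j^2=1$. It suffices to show that $\zeta$ is constant.

All entries are positive. Otherwise some zero entry has a positive neighbor. Raising it to $\epsilon$ and renormalizing gains a positive multiple of $\epsilon^q$ and loses $O(\epsilon^2)$, which contradicts maximality because $q<2$.

Put $y_j=(\zeta_j\zeta_{j+1})^q$. The Lagrange conditions say that $(y_{j-1}+y_j)/\zeta_j^2$ does not depend on $j$. Hence
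$$(y_{j+1}/y_j)^{2/q}=\zeta_{j+2}^2/\zeta_j^2=(y_{j+1}+y_{j+2})/(y_{j-1}+y_j).$$
Let $s_j=\frac12\log(y_{j+1}/y_j)$, $t_j=\tanh s_j$ and $\theta=\pi/m$. Let $\varrho=2/q-1=1/(1+2\theta^2)$. Then $\sum s_j=0$, and the last display becomes
$$\log\frac{1+t_{j-1}}{1-t_{j+1}}=2\varrho s_j.\tag{16}$$

**Claim 1.** $\Delta:=\max_j(t_j-t_{j+1})\le2\theta^2$.

**Proof of Claim 1.** Let $j$ attain the maximum. Then $t_{j-1}\le t_j+\Delta$, $t_{j+1}=t_j-\Delta$ and $t_{j+2}\ge t_{j+1}-\Delta$. Equation (16) at $j$ and at $j+1$ gives
$$\varrho\operatorname{artanh}t_j\le\operatorname{artanh}\frac{t_j}{1+\Delta},\qquad\varrho\operatorname{artanh}t_{j+1}\ge\operatorname{artanh}\frac{t_{j+1}}{1+\Delta}.$$
Suppose that $\Delta>2\theta^2$, so that $1/(1+\Delta)<\varrho$. Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $|\operatorname{artanh}(t/(1+\Delta))|<\varrho|\operatorname{artanh}t|$ for $0<|t|<1$. Thus $t_j\le0\le t_{j+1}$, contradicting $\Delta>0$. $\Box$

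With $F=\log\cosh$, equation (16) reads
$$s_{j-1}+s_{j+1}+F(s_{j+1})-F(s_{j-1})=2\varrho s_j .$$
Multiplying by $s_j$ and summing gives
$$2(1-\varrho)\sum s_j^2=\sum(s_{j+1}-s_j)^2+\sum\big[s_{j+1}F(s_j)-s_jF(s_{j+1})\big].\tag{17}$$
Integration by parts shows that
$$R(a,b):=\int_a^b(s-a)(b-s)F''(s)\,ds=bF(a)-aF(b)+\big[sF(s)\big]_a^b-2\int_a^bF .$$
The last two terms telescope around the cycle. So the last sum in (17) equals $\sum R(s_j,s_{j+1})$.

If $s_{j+1}\ge s_j$, then $R(s_j,s_{j+1})\ge0$. Otherwise, $F'=\tanh$ and Claim 1 give
$$R(s_j,s_{j+1})\ge-\tfrac14(s_{j+1}-s_j)^2(t_j-t_{j+1})\ge-\tfrac12\theta^2(s_{j+1}-s_j)^2 .$$
Since $\sum s_j=0$, discrete Fourier expansion gives $\sum(s_{j+1}-s_j)^2\ge4\sin^2\theta\sum s_j^2$. Therefore (17) implies
$$\frac{\theta^2}{1+2\theta^2}\sum s_j^2\ge\Big(1-\frac{\theta^2}2\Big)\sin^2\theta\sum s_j^2 .$$
Now $\sin^2\theta\ge\theta^2(1-\theta^2/3)$. Also, because $\theta^2\le\pi^2/16<7/9$,
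$$(1+2\theta^2)\big(1-\tfrac12\theta^2\big)\big(1-\tfrac13\theta^2\big)=1+\tfrac76\theta^2-\tfrac32\theta^4+\tfrac13\theta^6>1 .$$
Hence all $s_j$ vanish. So $y$ is constant, and so is $\zeta$ by the Lagrange conditions.

### B. The Case $n>m$

We use induction on $n$. Let $\sum\zeta_j^2=1$, let $\zeta_k$ be a smallest entry, and put $\epsilon=\zeta_k^2\le1/m$. Expanding $(\zeta_{k-1}^q-\zeta_k^q)(\zeta_{k+1}^q-\zeta_k^q)\ge0$ gives
$$(\zeta_{k-1}\zeta_k)^q+(\zeta_k\zeta_{k+1})^q\le(\zeta_{k-1}\zeta_{k+1})^q+\epsilon^q .$$
Apply (8) to the cycle with $\zeta_k$ deleted. The left side of (8) for the original cycle is then at most
$$m^{1-q}(1-\epsilon)^q+\epsilon^q\le m^{1-q}(1-\epsilon)+m^{1-q}\epsilon=m^{1-q}.\qquad\Box$$

## Appendix III: Proof of Lemma 3

Put $\nu_j=1/(\tau c_j)$, so that $\sum\nu_j=1$. For $y,\xi>0$, let
$$D(y,\xi)=y\log(y/\xi)-y+\xi\ge0,\qquad\ell(y)=D(y,1).$$
In case (a), put $K=n/4$ and $\Omega=2$. In case (b), put $K=(m^2/\pi^2+2)/(2n)$ and $\Omega=2-4/n$. In both cases, the assumption on $p$ is $p\ge4K+\Omega$.

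### A. An Entropy Inequality

**Claim 2.** If $\xi_j,y_j>0$ and $\sum\nu_j\xi_j=\vartheta$, then
$$\sum\nu_j\ell(y_j)\le K\mathcal D+1-\vartheta,\qquad\mathcal D:=\sum\big[D(y_j,\xi_j)+D(y_j,\xi_{j+1})\big].$$

**Proof of Claim 2.** Put $\zeta_j=\sqrt{\xi_j}$, $G_j=\zeta_j\zeta_{j+1}$ and $E=\sum(\zeta_{j+1}-\zeta_j)^2$. Then
$$\mathcal D=E+2\sum D(y_j,G_j).$$
For $A>1$ and $q=A/(A-1)$, expanding $(A-1)D(y,G^q)\ge0$ gives
$$\ell(y)\le A\,D(y,G)+(A-1)G^q-AG+1.\tag{18}$$

*Case (a).* Let $a=\min\zeta_j$ and $b=\max\zeta_j$. Since $G_j\in[a\zeta_j,b\zeta_j]$,
$$\begin{aligned}(G_j-1)^2&\le(a\zeta_j-1)^2+(b\zeta_j-1)^2+2(\zeta_j-a)(b-\zeta_j)\\&=(b-a)^2+(a^2+b^2-2)(\xi_j-1).\end{aligned}$$
Thus $\sum\nu_j(G_j-1)^2\le(b-a)^2$. On a cycle, $2(b-a)\le\sum|\zeta_{j+1}-\zeta_j|\le\sqrt{nE}$. Inequality (18) with $A=2$, together with $n\ge4$, now gives
$$\sum\nu_j\ell(y_j)\le2\sum D(y_j,G_j)+\frac n4E\le\frac n4\mathcal D .$$

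*Case (b).* Here $\nu_j=1/n$ and $\sum\xi_j=m$, so $\sum G_j=m-E/2$. Take $A=m^2/\pi^2+2$. Then $q$ is the exponent of Lemma 2, and $\sum G_j^q\le m$. Summing (18) gives
$$\sum\ell(y_j)\le A\sum D(y_j,G_j)+(A-1)m-A\Big(m-\frac E2\Big)+n=\frac A2\mathcal D+n-m .$$
Divide by $n$. $\Box$

### B. Choice of the Powers

Define $w_1,\dots,w_n$ by
$$w_{j+1}-w_j=\frac{2\nu_j-\mathbf 1_L(j)}p,\qquad\max_jw_j+\min_jw_j=1 .$$
The increments sum to zero, so this is consistent on the cycle.

The sum of the increments over any arc is at most $\Omega/p$. This is clear in case (a). In case (b), an arc avoiding $L$ has at most $n-2$ indices, and an arc meeting $L$ has sum at most $1/p\le\Omega/p$. Consequently,
$$\min\{w_j,1-w_j\}\ge\frac12-\frac\Omega{2p}\ge\frac{2K}p>0.\tag{19}$$

Let $\xi_j,g_j>0$ with $\sum\nu_j\xi_j=\vartheta$, and put $y_j=g_j\xi_j^{1-w_j}\xi_{j+1}^{w_{j+1}}$. Expanding $D$ and $\ell$ verifies the identity
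$$\begin{aligned}\sum(y_j-\xi_j)={}&\sum_{j\in L}y_j\log g_j+\sum(w_{j+1}-w_j)\ell(y_j)\\&-\sum\big[(1-w_j)D(y_j,\xi_j)+w_{j+1}D(y_j,\xi_{j+1})\big].\end{aligned}$$
Since $D(y,g^p)\ge0$, we have $y\log g\le(\ell(y)+g^p-1)/p$. With (19), the right side is therefore at most
$$\frac1p\sum_{j\in L}(g_j^p-1)+\frac2p\Big(\sum\nu_j\ell(y_j)-K\mathcal D\Big).$$
Claim 2 now yields
$$\sum\big(g_j\xi_j^{1-w_j}\xi_{j+1}^{w_{j+1}}-\xi_j\big)\le\frac{g_{r_1}^p+g_n^p-2\vartheta}p .\tag{20}$$
By continuity, (20) also holds when some $\xi_j$ or $g_j$ vanish.

### C. The Comparison Function

For $z\ne0$, let $\lambda(z)>0$ be the unique number for which $\xi_j=(z_j/\lambda)^{1/w_j}$ satisfies $\sum\nu_j\xi_j=\vartheta$. Since $1/w_j>1$, the implicit function theorem shows that $\lambda$ is $C^1$. Define $W(0)=0$ and
$$W(z)=\lambda\exp\Big(\frac1\vartheta\sum\nu_jw_j\xi_j\Big).$$
Then $\lambda\le W\le e\lambda$. Every $\xi_j$ is at most $1/\nu_j$, and some $\xi_j$ is at least $\vartheta$. Hence $\max_j\nu_jz_j\le\lambda\le\max_jz_j/\vartheta$, which gives the first part of (9).

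When $\log W$ is differentiated, the terms containing the derivative of $\lambda$ cancel, because $\sum\nu_j\xi_j=\vartheta$. Thus
$$\partial_jW=\frac W{\vartheta\lambda}\,\nu_j\xi_j^{1-w_j}.$$
The bound $\xi_j^{1-w_j}\le1+\xi_j$ gives the rest of (9), and with it the Lipschitz property. Finally, $\nu_jc_j=1/\tau$ and $z_j=\lambda\xi_j^{w_j}$. So the left side of (10) equals $W/(\vartheta\tau)$ times the left side of (20). $\Box$

## Appendix IV: Proof of Theorem 1

Condition (B) is (C) with $m=n$. Put $\vartheta=1$ under (A) and $\vartheta=m/n$ under (C). Then Lemma 3 applies, and $\Gamma_p^{\,p}<\vartheta^2$.

Multiplying $\psi_1,\dots,\psi_{r_1}$ by a constant $k>0$ replaces the gains by $k\kappa_1$ and $\kappa_2/k$. It keeps the rates and changes $\chi$ by a constant factor. We may therefore assume that $M_p(\kappa_i)^p<\vartheta'<\vartheta$ for $i=1,2$ and some $\vartheta'$. By (7), there are $T_i>0$ with $\int_s^t\kappa_i^p\le\vartheta'(t-s+T_i)$ for all $t\ge s\ge0$. Put
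$$\mu(t)=\frac{\kappa_1(t)^p+\kappa_2(t)^p-2\vartheta}{p\vartheta\tau},\qquad\varepsilon=\frac{2(\vartheta-\vartheta')}{p\vartheta\tau},\qquad Q(t)=\sup_{t'\ge t}\int_t^{t'}(\mu+\varepsilon).$$
Then $0\le Q\le B:=\vartheta'(T_1+T_2)/(p\vartheta\tau)$.

The function $Q(t)+\int_0^t(\mu+\varepsilon)$ is nonincreasing, and its decrease over $[s,t]$ is at most $\int_s^t|\mu+\varepsilon|$. Hence $Q$ is locally absolutely continuous, with $\dot Q\le-\mu-\varepsilon$ a.e. For constant gains, $\mu+\varepsilon<0$ and $Q\equiv0$.

Let $z_j(x)=\psi_j(v_j(x))$ and $\bar\chi=\chi\circ\max\{\gamma_1,\gamma_2\}$. By (4) and (5), along every solution,
$$\dot z_j\le c_j(g_jz_{j+1}-z_j)+\bar\chi(|u|)\quad\text{a.e.}$$
By (9) and (10), $\dot W\le\mu W+(2e/\vartheta)\bar\chi(|u|)$ a.e. where $z\ne0$. This also holds a.e. where $z=0$, since $\dot W=0$ a.e. there. Define
$$H(t,x)=-e^{Q(t)}W(z(x)),\qquad\tilde\gamma=(2e^{B+1}/\vartheta)\,\bar\chi .$$
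Then (12) holds. By (9), we may take $\underline\alpha=w_0\min_j\psi_j$ and $\bar\alpha=(e^{B+1}/\vartheta)\max_j\psi_j$. Integrating (12) gives
$$-H(t,x(t))\le-e^{-\varepsilon(t-t_0)}H(t_0,x(t_0))+\big(1-e^{-\varepsilon(t-t_0)}\big)\frac{\tilde\gamma(\|u\|)}\varepsilon .$$
This proves the invariance in (ii). It also proves (11), with
$$\beta(s,t)=\underline\alpha^{-1}\big(2e^{-\varepsilon t}\bar\alpha(s)\big),\qquad\gamma(s)=\underline\alpha^{-1}\big(2\tilde\gamma(s)/\varepsilon\big).$$
Since $V=0$ on $\mathcal S$ and $h_i\ge-V$, the system is ISSf. Part (iii) follows by inserting the assumed bounds on $V$ into (11). $\Box$

## Appendix V: Proof of Theorem 2

Let $F_1,F_2$ be positive continuous functions with a common period $T_0$. If chain $i$ of (13) is driven by $F_i$ in place of $\kappa_ix_{3-i,1}+u_i$, it has a positive periodic solution with first component
$$Z_i(t)=\int_0^\infty\frac{s^{r_i-1}e^{-s}}{(r_i-1)!}F_i(t-s)\,ds .$$
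Choose $\kappa_i=F_i/Z_{3-i}$. Then (13) with $u=0$ has a componentwise positive periodic solution $X$.

The transition matrix $\Pi$ over $[t_0,t_0+T_0]$ is nonnegative and fixes $X(t_0)$. For a constant input $u_1=u_2<0$, the period map is $x\mapsto\Pi x-b$, where all entries of $b$ are positive. Choose $c,c'>0$ with $b\ge cX(t_0)$ and $x(t_0)\le c'X(t_0)$. By induction,
$$x(t_0+kT_0)\le(c'-kc)X(t_0),\qquad k\ge0 .$$
Thus $\inf_th_i=-\infty$. It remains to choose $F_1,F_2$ so that $\Gamma_p$ is small enough.

### A. Proof of (i) of Theorem 2

Take $F_i=1+\delta\operatorname{Re}(A_ie^{\mathrm i\omega t})$ with $\delta>0$ small. Then $Z_i=1+\delta\operatorname{Re}(G_iA_ie^{\mathrm i\omega t})$, where $G_i=(1+\mathrm i\omega)^{-r_i}$. Up to $O(\delta^3)$, $\log M_p(\kappa_i)$ is the mean of $\log\kappa_i$ plus $p/2$ times its variance. Hence $\log\Gamma_p=\delta^2J/4+O(\delta^3)$, where
$$J=\sum_{i=1}^2\Big[p\,|A_i-G_{3-i}A_{3-i}|^2-(1-|G_i|^2)|A_i|^2\Big].$$
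It suffices to make $J$ negative.

For $r_1=r_2=2$, take $\omega=2$, $A_1=1$ and $A_2=-1$. Then $J=2(20p-24)/25$, which is negative for $p<6/5$.

Now let $1\le p<2n/\pi^2$, which forces $n\ge5$. Put $\theta=2\pi/n$, $\omega=\tan\theta$ and $\rho_i=\cos^{r_i}\theta$, so that $G_i=\rho_ie^{-\mathrm ir_i\theta}$. With $A_1=1+\rho_2$ and $A_2=(1+\rho_1)e^{-\mathrm ir_1\theta}$,
$$J=2(1-\rho_1\rho_2)\big[p(1-\rho_1\rho_2)-(1+\rho_1)(1+\rho_2)\big].$$
Let $\rho=\sqrt{\rho_1\rho_2}=\cos^{n/2}\theta$. Since $(1+\rho_1)(1+\rho_2)\ge(1+\rho)^2$, we have $J<0$ whenever $p<(1+\rho)/(1-\rho)$.

It remains to show that $(1-\rho)/(1+\rho)\le\pi^2/(2n)$. The left side equals $\tanh(-\frac\pi{2\theta}\log\cos\theta)$, and the right side equals $\pi\theta/4<1$. So we need
$$-\log\cos\theta\le\frac{2\theta}\pi\operatorname{artanh}\frac{\pi\theta}4=\frac{\theta^2}2\sum_{k\ge1}\frac{(\pi^2\theta^2/16)^{k-1}}{2k-1}.$$
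The product formula for the cosine and the bound $\sum_{j\ge1}(2j-1)^{-2k}\le\pi^2/8$ give
$$-\log\cos\theta\le\frac{\theta^2}2\sum_{k\ge1}\frac{(4\theta^2/\pi^2)^{k-1}}k .$$
The two series compare term by term, because $(\pi^4/64)^{k-1}\ge(3/2)^{k-1}\ge(2k-1)/k$.

### B. Proof of (ii) of Theorem 2

Write $r=r_1=r_2$ and let $p\ge4$. Take
$$F_1(t)=\exp\big(-\operatorname{dist}(t,2r\mathbb Z)^2/(pr)\big),\qquad F_2(t)=F_1(t-r).$$
Let $Y+r$ have the gamma distribution with shape $r$ and rate $1$. By periodicity, $Z_2(t)=\mathbb E\,F_1(t-Y)$ and $\kappa_2(t)=\kappa_1(t-r)$.

For $|t|\le r$, put $\lambda=2t/(pr)$, so that $|\lambda|\le2/p$. Since $F_1(s)\ge e^{-s^2/(pr)}$, with equality at $s=t$,
$$1/\kappa_1(t)\ge\mathbb E\exp\big(\lambda Y-Y^2/(pr)\big).$$
We have $\log\mathbb Ee^{\lambda Y}=-r(\log(1-\lambda)+\lambda)$. Under the law tilted by $e^{\lambda Y}$, the variable $Y+r$ is gamma with shape $r$ and rate $1-\lambda$. The mean of $Y^2$ under this law is $(r+r^2\lambda^2)/(1-\lambda)^2$. Jensen's inequality for the tilted law gives
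$$\begin{aligned}p\log\kappa_1(t)&\le pr\big(\log(1-\lambda)+\lambda\big)+\frac{1+r\lambda^2}{(1-\lambda)^2}\\&\le1+\frac{C_0}p-\Big(1-\frac{C_0}p\Big)\frac{2t^2}{pr},\end{aligned}$$
with an absolute constant $C_0$. For $p\ge p_0:=\max\{4,2C_0\}$, a Gaussian integral yields
$$M_p(\kappa_i)^p=\frac1{2r}\int_{-r}^r\kappa_1^p\le\big(1+O(1/p)\big)\frac e{2r}\sqrt{\frac{\pi pr}2}.$$
Squaring and using $n=2r$ gives the stated bound. $\Box$
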